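# Neuron-Sampling Bias Is Unavoidable for Cosine and Metric Estimators of CKA

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel alignment (CKA) is a cosine, and its arccosine is a metric. The usual stimulus-corrected estimator keeps both properties, but shrinks CKA by about $Q/(Q+\gamma)$ when $Q$ neurons are sampled from populations of participation ratio $\gamma$. Chun, Canatar, Chung and Lee showed how to remove this shrinkage. We determine how much of it must remain in estimators that use only the two recordings being compared and keep either property. We work in the Gaussian linear model with participation ratios at most $\gamma$. Among cosine estimators with mean zero on orthogonal populations, the factor $Q/(Q+\gamma)$ is asymptotically the best possible in the worst case. Among all cosine estimators, the minimax error is $\gamma/(Q+2\gamma)+o(1)$ as $\gamma$ and both sample sizes grow. An estimator of angular CKA that satisfies the triangle inequality has worst-case bias at least $\pi/6$ if $Q\le\gamma/2$, and at least $(1-o(1))\sqrt{2\gamma/Q}$ as $\gamma$ and $Q/\gamma$ grow. Both constants are sharp. The lower bounds hold for any number of stimuli. Without the constraints, and with enough stimuli, the number of neurons needed does not depend on $\gamma$.

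**Keywords:** CKA; Representation Alignment; Triangle Inequality; Lower Bounds

## Introduction

CKA is often used to compare many neural systems at once (Kornblith et al., 2019), and such analyses rely on its geometry. A table of CKA values is a correlation matrix, so it can be passed to a kernel method. The angle $\arccos\mathrm{CKA}$ satisfies the triangle inequality, which supports clustering (Williams et al., 2021) and the study of paths through a space of representations (Lange et al., 2023).

An estimator need not inherit this geometry. The correction for stimulus sampling of Song et al. (2012) does inherit it, because it is an inner product (Székely & Rizzo, 2014). Sampling neurons causes a second bias, which grows with the dimensionality of the representation (Chun et al., 2025; Kang et al., 2025). Chun et al. gave a formula for this bias and an estimator that corrects it. They also proposed applying the correction to angular CKA.

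The corrected estimator is no longer a cosine. One might hope that a better correction, or a good method for denoising each recording, would remove the bias and keep the geometry. We show that this is impossible already in the linear example of Chun et al. Their bias formula, derived for one estimator, is asymptotically a limit on every cosine estimator that averages to zero on unrelated populations. The triangle inequality alone forces the number of neurons to grow linearly with the dimensionality.

## Problem Statement

Two populations are recorded on the same $P$ stimuli, with $Q$ neurons sampled from each. An estimator maps the two measurement matrices to a number. We require it to satisfy an axiom of the quantity it estimates, either positive semidefiniteness or the triangle inequality, on all inputs. How accurate can it be?

The question covers any method that first maps each recording to a point and then compares the points by a cosine or a distance. The map may be nonlinear and arbitrarily expensive. Examples include the Pearson and Spearman correlations between dissimilarity matrices, after any preprocessing applied separately to each recording.

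## Our Contribution

In the Gaussian linear model defined below, we prove the following.

- The stimulus-corrected estimator has asymptotically the least worst-case shrinkage among cosine estimators with mean zero on orthogonal populations (Theorem 1). We also find the limiting minimax error of all cosine estimators (Theorem 2).
- If $Q\le\gamma/2$, positive semidefiniteness on sets of only four recordings forces a worst-case bias of $1/3$ (Theorem 3).
- We find the sharp error of metric estimators when $1\ll Q\le\gamma/2$ and when $1\ll\gamma\ll Q$, given enough stimuli (Theorem 4).

## Definitions

### Populations and measurement matrices

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The letter $C$ denotes an absolute constant that may change between lines.

A *population* is a nonzero positive semidefinite $d\times d$ matrix $\Sigma$. Its participation ratio is $\gamma(\Sigma)=(\operatorname{tr}\Sigma)^2/\|\Sigma\|^2$. A *recording* of $\Sigma$ is
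$$\Phi=XW\in\mathbb R^{P\times Q},\qquad P\ge4,\quad Q\ge2,$$
where the rows of $X$ are independent $\mathcal N(0,I_d)$ stimuli and the columns of $W$ are independent $\mathcal N(0,\Sigma)$ neurons. Two recordings share $X$ and have independent neurons. The targets are
$$\mathrm{CKA}=\frac{\langle\Sigma_a,\Sigma_b\rangle}{\|\Sigma_a\|\,\|\Sigma_b\|}\in[0,1],\qquad \theta(\Sigma_a,\Sigma_b)=\arccos \mathrm{CKA}.$$

Let $\mathcal G_\gamma$ be the set of pairs, in any common dimension $d$, whose participation ratios are both at most $\gamma$. A pair is *orthogonal* if $\Sigma_a\Sigma_b=0$. Its recordings are then independent.

### Geometric estimators

An estimator is a Borel function of two $P\times Q$ matrices. It may depend on $P$, $Q$ and $\gamma$, but not on $d$.

- An estimator $\kappa$ of CKA is *$M$-positive* if it is symmetric, $\kappa(\Phi,\Phi)=1$, and $[\kappa(\Phi_i,\Phi_j)]$ is positive semidefinite for any $M$ matrices $\Phi_i$.
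- It is a *cosine estimator* if it is $M$-positive for every $M$. Equivalently, $\kappa(\Phi,\Phi')=\langle f(\Phi),f(\Phi')\rangle$ for a map $f$ into the unit sphere of a Hilbert space.
- It is *calibrated* if its mean is zero for every orthogonal pair.
- An estimator $\hat\theta$ of $\theta$ is a *metric estimator* if it is nonnegative, symmetric, zero on the diagonal, and satisfies the triangle inequality. Distinct matrices may be at distance zero.

Let $\mathcal R_M$, $\mathcal R_{\cos}$ and $\mathcal R_{\rm met}$ be the infimum, over the corresponding class, of the worst-case mean absolute error on $\mathcal G_\gamma$. Each lower bound on these errors is proved for the worst-case absolute bias. It therefore survives averaging the estimates from repeated experiments.

## Existing CKA estimators

### Stimulus-corrected estimator

Let $K=\Phi\Phi^\top/Q$. For distinct $i,j,l,r$, put
$$D_{ijlr}(\Phi)=\tfrac12\left(K_{il}-K_{ir}-K_{jl}+K_{jr}\right).$$
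The estimator $\widehat{\mathcal H}_S(\Phi,\Phi')$ of Song et al. is the average of $D_{ijlr}(\Phi)D_{ijlr}(\Phi')$ over these indices. Hence $\widehat{\mathrm{CKA}}_S$ is the cosine estimator with $f=D/\|D\|$. On the null set $D=0$, take $f$ to be any fixed unit vector.

This estimator is calibrated. Exchanging stimuli $i$ and $j$ negates the coordinate $f_{ijlr}$, so $\mathbb Ef=0$.

### Stimulus-neuron-corrected estimator

Let $\widehat{\mathcal H}_C(\Phi)$ be the average of $\widehat{\mathcal H}_S(\Phi_\alpha,\Phi_\beta)$ over distinct columns, each treated as a one-neuron recording. For independently sampled neurons, the estimator of Chun et al. is
$$\widehat{\mathrm{CKA}}_C=\widehat{\mathcal H}_S(\Phi,\Phi')\Big/\sqrt{\widehat{\mathcal H}_C(\Phi)\,\widehat{\mathcal H}_C(\Phi')}.$$
We clip it to $[0,1]$, and set it to zero if either factor in the denominator is nonpositive.

### Errors of the existing estimators

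Put
$$\rho_a=\frac{Q}{Q+\gamma(\Sigma_a)+1},\qquad e=\frac1{\sqrt Q}+\frac{1+\gamma/Q}{\sqrt P}.$$

**Proposition 1.** For every pair in $\mathcal G_\gamma$,
$$\mathbb E\left|\widehat{\mathrm{CKA}}_S-\sqrt{\rho_a\rho_b}\,\mathrm{CKA}\right|\le C\left(P^{-1/2}+Q^{-1/2}\right),\qquad \mathbb E\left|\widehat{\mathrm{CKA}}_C-\mathrm{CKA}\right|\le Ce.$$

The first bound is the bias approximation of Chun et al. for Gaussian neurons, with an error term added. The second shows that, given enough stimuli, their estimator needs a number of neurons independent of $\gamma$. The proof is in Section A.

## Cosine estimators

In the next two theorems, $o(1)$ tends to zero as $\gamma\to\infty$, uniformly in $P$, $Q$ and the estimator.

**Theorem 1.** Every calibrated cosine estimator $\kappa$ satisfies
$$\inf_{\gamma(\Sigma)\le\gamma}\mathbb E_{\Sigma,\Sigma}\,\kappa\le(1+o(1))\frac{Q}{Q+\gamma}.$$

The true CKA here is $1$. By Proposition 1, $\widehat{\mathrm{CKA}}_S$ attains $Q/(Q+\gamma)$ up to an additive error of $C(P^{-1/2}+Q^{-1/2})$.

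An estimator that is not calibrated can move some of its error onto orthogonal pairs. The next theorem gives the best compromise.

**Theorem 2.** For all $P$ and $Q$,
$$\frac{\gamma}{Q+2\gamma}-o(1)\le\mathcal R_{\cos}\le\frac{\gamma}{Q+2\gamma}+C\left(P^{-1/2}+Q^{-1/2}\right).$$
An affine function of $\widehat{\mathrm{CKA}}_S$ attains the upper bound.

When $Q/\gamma\to0$, the minimax error tends to $1/2$, which is the error of always guessing $1/2$. Both theorems are proved in Section B.

Much of this loss appears as soon as a few recordings must be compared consistently.

**Theorem 3.** If $k\ge2$ is an integer and $kQ\le\gamma$, then
$$\frac{k-1}{2k-1}\le\mathcal R_{2k}\le\frac{k-1}{2k-1}+Ce.$$

## Metric estimators

A metric estimator need not come from a Hilbert space, so the preceding bounds do not apply to it.

**Theorem 4.**

1. If $2Q\le\gamma$, then $\pi/6\le\mathcal R_{\rm met}\le\pi/6+C\sqrt e$.
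2. If $\gamma\to\infty$ and $Q/\gamma\to\infty$, then for arbitrary $P$,
$$\mathcal R_{\rm met}\ge(1-o(1))\sqrt{2\gamma/Q}.$$
If also $P\gamma^2/Q^2\to\infty$, the metric estimator $\arccos\widehat{\mathrm{CKA}}_S$ has worst-case error $(1+o(1))\sqrt{2\gamma/Q}$.

Theorem 3 and the first part of Theorem 4 are proved in the next section. The second part is proved in Section C.

**Corollary.** There are absolute constants $c,L>0$ such that $\mathcal R_{\rm met}\ge c\min\{1,\sqrt{\gamma/Q}\}$ for all $P$, $Q$ and $\gamma\ge L$.

*Proof.* By Theorem 4(2), there is $L\ge1$ such that $\mathcal R_{\rm met}\ge\sqrt{\gamma/Q}$ whenever $\gamma\ge L$ and $Q\ge L\gamma$. A metric estimator may ignore columns, so $\mathcal R_{\rm met}$ is nonincreasing in $Q$. For $Q<L\gamma$, compare with $\lceil L\gamma\rceil$ neurons. ∎

## Linear example

Let $n=\lfloor\gamma\rfloor$, and let $\Pi$ be an orthogonal projector of rank $n$ in $\mathbb R^{2n}$. The *aligned* pair $(\Pi,\Pi)$ has CKA $1$ and is equivalent to the synthetic example of Chun et al. The *orthogonal* pair $(\Pi,I-\Pi)$ has CKA $0$. Both belong to $\mathcal G_\gamma$.

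**Lemma 1.** If $kQ\le n$, there are random matrices $\Phi_1,\dots,\Phi_k,\Phi'_1,\dots,\Phi'_k$ with the following properties. Each $(\Phi_i,\Phi'_j)$ has the law of recordings of the aligned pair. For $i\ne j$, each $(\Phi_i,\Phi_j)$ and each $(\Phi'_i,\Phi'_j)$ has the law of recordings of the orthogonal pair.

*Proof.* Call a matrix with orthonormal columns a frame. An $n\times Q$ standard Gaussian matrix has a polar decomposition $ER$, where $E$ is a uniform frame independent of $R$. Draw the following independently:

- a uniform $2n\times n$ frame $J$;
- two uniform $n\times kQ$ frames $[E_1,\dots,E_k]$ and $[E'_1,\dots,E'_k]$;
- $2k$ copies $R_i,R'_i$ of $R$, and the stimuli $X$.

Set $\Phi_i=XJE_iR_i$ and $\Phi'_i=XJE'_iR'_i$.

The matrices $E_iR_i$ and $E'_jR'_j$ are independent standard Gaussians. Given $J$, the pair $(\Phi_i,\Phi'_j)$ therefore records $JJ^\top$ twice. By rotation invariance of $X$, it has the aligned law.

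For $i\ne j$, the frame $[JE_i,JE_j]$ is uniform and independent of $(R_i,R_j)$. Now sample neurons from $\Pi$ and $I-\Pi$, and apply one uniform rotation to all of them. Their two polar frames also form a uniform frame, independent of two independent copies of $R$. The rotation does not change the law of the recordings, so $(\Phi_i,\Phi_j)$ has the orthogonal law. The same argument applies to $(\Phi'_i,\Phi'_j)$. ∎

*Proof of Theorem 4(1).* Let $\hat\theta$ have worst-case absolute bias $\varepsilon$. Lemma 1 with $k=2$ gives
$$\frac\pi2-\varepsilon\le\mathbb E\hat\theta(\Phi_1,\Phi_2)\le\mathbb E\hat\theta(\Phi_1,\Phi'_1)+\mathbb E\hat\theta(\Phi'_1,\Phi_2)\le2\varepsilon.$$

For the upper bound, assign distinct matrices the distance $\pi/6+\frac13\arccos\widehat{\mathrm{CKA}}_C$. These values lie in $[\pi/6,\pi/3]$, so the triangle inequality holds. Two recordings are almost surely distinct, and $|\pi/6+\theta/3-\theta|\le\pi/6$. Proposition 1 and the $\frac12$-Hölder continuity of $\arccos$ finish the proof. ∎

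*Proof of Theorem 3.* Let $\mu_1$ and $\mu_0$ be the means of a $2k$-positive estimator on the aligned and orthogonal pairs. Evaluate its matrix on Lemma 1's recordings, and take the quadratic form with weights $+1$ on the $\Phi_i$ and $-1$ on the $\Phi'_i$. In expectation,
$$0\le2k+2k(k-1)\mu_0-2k^2\mu_1.$$
Substituting $\mu_1\ge1-\varepsilon$ and $\mu_0\le\varepsilon$ gives $\varepsilon\ge\beta:=(k-1)/(2k-1)$.

For the upper bound, assign equal matrices the value $1$ and distinct matrices the value $\beta+(1-\beta)\widehat{\mathrm{CKA}}_C/k$. On at most $2k$ distinct inputs, this gives the matrix
$$\beta\mathbf 1\mathbf 1^\top+(1-\beta)(I+A/k),$$
where $A$ is symmetric with entries in $[0,1]$. Split a vector $v$ into its positive and negative parts, supported on $n_+$ and $n_-$ coordinates. Then
$$v^\top Av\ge-2\|v_+\|_1\|v_-\|_1\ge-2\sqrt{n_+n_-}\,\|v_+\|\|v_-\|\ge-k\|v\|^2.$$
So the matrix is positive semidefinite, and it remains so when inputs are repeated. Finally, for $c\in[0,1]$,
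$$|\beta+(1-\beta)c/k-c|=\beta|1-2c|\le\beta,$$
and Proposition 1 applies. ∎

Chun et al. illustrate their estimator with $\gamma=300$. At that dimensionality and with at most 150 neurons, every metric estimator is biased by at least $30^\circ$ on one of the two pairs above, however many stimuli are used.

## Discussion

The closest later work is that of Xiong et al. (2026). They show that CKA has no exactly unbiased estimator, which still allows the bias to be small. They also observe that their debiased kernel distances can violate the triangle inequality, and they repair a table of estimates by projecting it onto the positive semidefinite cone.

A repair of this kind also works for CKA. For a fixed number of recordings, projecting the table of $\widehat{\mathrm{CKA}}_C$ values onto the correlation matrices cannot increase its Frobenius error. However, the score of two recordings then depends on which others are in the table. Theorem 3 shows that this dependence is necessary for accurate, positive semidefinite tables of four or more recordings when $Q\le\gamma/2$.

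Lemma 1 is not specific to CKA. Take any distance between populations that vanishes on the aligned pair, such as the kernel distance of Xiong et al. If $Q\le\gamma/2$, every metric estimator of it has worst-case bias at least one third of its value on the orthogonal pair.

Several ingredients have earlier sources. The shrinkage factor has the form of the Spearman–Brown reliability formula (Spearman, 1910). Charikar (2002) used the triangle inequality to rule out similarity-preserving hash functions. Lemma 2 is a maximal-correlation bound of the kind studied for Gibbs samplers (Liu et al., 1994; Diaconis et al., 2008), and we use it only as a tool. Its proof follows the standard route from contraction to a spectral gap (see Ollivier, 2009). The reflection in Section C is modeled on over-relaxation (Adler, 1981).

The results have limits. The lower bounds extend to any model containing the Gaussian linear one, but the upper bounds are proved only in that model. We treat equal numbers of neurons in the two recordings. We have not found the exact metric error when $Q/\gamma$ tends to a constant above $1/2$. Finally, the axioms are required on all inputs, as they are for any embedding. On a few independently collected recordings, an accurate unconstrained estimator will usually violate them only slightly.

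## Conclusion

Stimulus-sampling bias can be corrected within the class of cosine estimators, while neuron-sampling bias cannot. In the Gaussian linear model, an estimator with small worst-case error and far fewer than $\gamma$ neurons must give up positive semidefiniteness and the triangle inequality, or use more than the two recordings being compared.

# Supplementary Information

Write $\mathcal W_d(n)$ for the law of $ZZ^\top$, where $Z$ is a $d\times n$ standard Gaussian matrix. We use three standard facts about $H\sim\mathcal W_d(n)$ with $n\ge d$ (Muirhead, 1982, Chapter 3; Vershynin, 2018, Theorem 4.6.1).

- **(W1)** If $n>d+1$, then $\mathbb EH^{-1}=I/(n-d-1)$.
- **(W2)** An $r\times r$ principal block of $H^{-1}$ is distributed as the inverse of a $\mathcal W_r(n-d+r)$ matrix.
- **(W3)** $\|H/n-I\|_{\rm op}=O_p(\sqrt{d/n})$.

## A. Errors of the existing estimators

We prove Proposition 1. By scale invariance, assume $\|\Sigma_a\|=\|\Sigma_b\|=1$. Put $c=\mathrm{CKA}$ and $S_a=W_aW_a^\top/Q$.

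A U-statistic with kernel $h$ of order $r$ on $n$ samples has variance at most $\mathbb Eh^2/\lfloor n/r\rfloor$, since it is an average of means over disjoint blocks (Hoeffding, 1963). The same argument applies to two samples.

**Neurons.** Independent neurons $w\sim\mathcal N(0,\Sigma_a)$ and $w'\sim\mathcal N(0,\Sigma_b)$ satisfy $\mathbb E(w^\top w')^2=c$ and $\mathbb E(w^\top w')^4\le9$. Hence $\langle S_a,S_b\rangle$ has mean $c$ and standard deviation at most $C/\sqrt Q$.

Likewise, the average $U_a$ of $(w_\alpha^\top w_\beta)^2$ over distinct neurons of population $a$ has mean $1$ and standard deviation at most $C/\sqrt Q$.

The average $V_a$ of $\|w_\alpha\|^4$ has mean $\gamma(\Sigma_a)+2$. Its relative standard deviation is at most $C/\sqrt Q$, because $\mathbb E\|w\|^8\le105(\operatorname{tr}\Sigma_a)^4$. Since $\|S_a\|^2=(1-1/Q)U_a+V_a/Q$, we get
$$\mathbb E\|S_a\|^2=\frac1{\rho_a},\qquad \mathbb E\left(\rho_a\|S_a\|^2-1\right)^2\le\frac CQ,\qquad \mathbb E\|S_a-\Sigma_a\|^2=\frac{\gamma(\Sigma_a)+1}{Q}.\tag{S1}$$

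**Stimuli.** Given the neurons, $D_{ijlr}=y^\top Sz$ for independent standard Gaussian vectors $y$ and $z$. Since $\mathbb E(y^\top Sz)^4\le9\|S\|^4$,
$$\mathbb E_X\left|\widehat{\mathcal H}_S(\Phi_a,\Phi_b)-\langle S_a,S_b\rangle\right|\le\frac{C\|S_a\|\|S_b\|}{\sqrt P}.\tag{S2}$$
This also holds for $a=b$ and for single columns. Moreover,
$$Q(Q-1)\widehat{\mathcal H}_C(\Phi)=Q^2\widehat{\mathcal H}_S(\Phi,\Phi)-\sum_\alpha\widehat{\mathcal H}_S(\Phi_\alpha,\Phi_\alpha),$$
and $\sum_\alpha\|w_\alpha\|^4\le Q^2\|S\|^2$. Therefore $\mathbb E|\widehat{\mathcal H}_C(\Phi_a)-U_a|\le C/(\rho_a\sqrt P)$.

**Ratios.** Let $t\in[0,1]$. Suppose $r\in[-1,1]$ equals $x/\sqrt{uv}$, or its clipping to $[0,1]$, whenever $u,v>0$. Then
$$|r-t|\le C\left(|x-t|+|u-1|+|v-1|\right).\tag{S3}$$
If $u,v\in[1/2,3/2]$, this follows from the Lipschitz continuity of $(uv)^{-1/2}$. Otherwise it follows from $|r-t|\le2$.

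For $\widehat{\mathrm{CKA}}_C$, apply (S3) with $t=c$. For $\widehat{\mathrm{CKA}}_S$, multiply its three $\widehat{\mathcal H}_S$ values by $\sqrt{\rho_a\rho_b}$, $\rho_a$ and $\rho_b$, and take $t=\sqrt{\rho_a\rho_b}\,c$. This proves Proposition 1. ∎

The same inequality gives two bounds needed in Section C:
$$\mathbb E\left|\widehat{\mathrm{CKA}}_S-\cos\theta(S_a,S_b)\right|\le\frac C{\sqrt P},\qquad \mathbb E\left|\cos\theta(S_a,S_b)-\sqrt{\rho_a\rho_b}\,c\right|\le\frac C{\sqrt Q}.\tag{S4}$$

## B. Bounds for cosine estimators

### B.1 A random population

Fix an integer $m\ge4$, and draw $\Sigma$ with $\Sigma^{-1}\sim\mathcal W_d(d+m)$. Given $\Sigma$, let $W$ and $W'$ be independent samples of $Q$ neurons. Put
$$\lambda=\frac{Q}{Q+m-1}.$$

**Lemma 2.** Every square-integrable $g$ satisfies $\operatorname{Var}\mathbb E[g(W)\mid\Sigma]\le\lambda\operatorname{Var}g(W)$.

*Proof.* Define $Tg(W)=\mathbb E[g(W')\mid W]$. In $L^2$ of the law of $W$,
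$$\langle g,Th\rangle=\mathbb E\big[\mathbb E(g\mid\Sigma)\,\mathbb E(h\mid\Sigma)\big].$$
So $T$ is self-adjoint with spectrum in $[0,1]$. We must show that $\langle g,Tg\rangle\le\lambda\|g\|_{L^2}^2$ for centered $g$.

We first write $T$ as a random affine map. Integrating out $\Sigma$, a matrix $Y$ of $n$ neurons has density proportional to $\det(I+YY^\top)^{-(d+m+n)/2}$. Take $Y=[W,W']$ and put $\Psi=I+WW^\top$. The conditional density of $W'$ is then proportional to
$$\det\left(I_Q+W'^\top\Psi^{-1}W'\right)^{-(d+m+2Q)/2}.$$
By the same integral with rows and columns exchanged, this is the density of $\Psi^{1/2}ZH^{-1/2}$. Here $Z$ is a $d\times Q$ standard Gaussian matrix, and $H\sim\mathcal W_Q(m+2Q)$ is independent of it.

The matrix $\Psi^{1/2}Z$ has the law of $Z_1+WZ_2$, for independent standard Gaussian matrices of sizes $d\times Q$ and $Q\times Q$. Thus
$$Tg(w)=\mathbb Eg(wA+B),\qquad A=Z_2H^{-1/2},\quad B=Z_1H^{-1/2}.$$
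By (W1), $\mathbb EAA^\top=(\mathbb E\operatorname{tr}H^{-1})I=\lambda I$. Also, $(-A,B)$ has the same law as $(A,B)$.

Iterate with independent copies $(A_j,B_j)$. Then $T^ng(w)=\mathbb Eg(N+V)$, where
$$V=wA_1\cdots A_n,\qquad N=\sum_{j=1}^nB_jA_{j+1}\cdots A_n,\qquad \mathbb E\|V\|^2=\lambda^n\|w\|^2.$$
Negating $A_1$ negates $V$ and leaves $N$ unchanged. For smooth, compactly supported $g$, Taylor's theorem therefore gives
$$|T^ng(w)-T^ng(0)|=\tfrac12\left|\mathbb E\left[g(N+V)+g(N-V)-2g(N)\right]\right|\le C_g\lambda^n\|w\|^2.$$

By (W2), $\Sigma_{ii}\sim1/\chi^2_{m+1}$, so $\mathbb E\|W\|^4<\infty$. Let $\bar g$ be $g$ centered and normalized in $L^2$. The last display gives $\|T^n\bar g\|_{L^2}\le C'_g\lambda^n$. Jensen's inequality for the spectral measure yields
$$\langle\bar g,T\bar g\rangle^n\le\langle\bar g,T^n\bar g\rangle\le C'_g\lambda^n.$$
Take $n$th roots and let $n\to\infty$. Smooth, compactly supported functions are dense in $L^2$, which completes the proof. ∎

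Let $(\Sigma'',W'')$ be an independent copy of $(\Sigma,W)$. For a cosine estimator $\kappa$, define
$$\mu_1=\mathbb E\kappa(XW,XW'),\qquad \mu_0=\mathbb E\kappa(XW,XW'').$$

**Lemma 3.** We have $\mu_1\le\lambda+(1-\lambda)\mu_0$. Also, $\mathbb E_{\Sigma,\Sigma}\,\kappa\ge0$ for every positive definite $\Sigma$.

*Proof.* Fix $X$. An orthonormal basis of the reproducing kernel Hilbert space gives Borel functions $g_i$ with
$$\kappa(Xw,Xw')=\sum_ig_i(w)g_i(w'),\qquad \sum_ig_i(w)^2=1.$$

The basis may be uncountable. However, $\sum_i\mathbb Eg_i(W)^2\le1$, so all but countably many $g_i$ vanish almost everywhere. For each fixed $w$, only countably many terms are nonzero. By Fubini's theorem, dropping the almost-everywhere-zero functions changes the expansion only on a Lebesgue-null set of pairs. All the laws considered here have densities, so we may drop them.

Given $X$ and $\Sigma$, the mean of $\kappa(XW,XW')$ is $\sum_i\mathbb E[g_i\mid\Sigma]^2\ge0$. Given $X$ alone, $\mu_0(X)=\sum_i(\mathbb Eg_i)^2$. By Lemma 2,
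$$\mu_1(X)-\mu_0(X)=\sum_i\operatorname{Var}\mathbb E[g_i\mid\Sigma]\le\lambda\sum_i\operatorname{Var}g_i\le\lambda\left(1-\mu_0(X)\right).$$
Average over $X$. ∎

### B.2 Large ambient dimension

**Lemma 4.**

1. Fix $m$, $P$ and $Q$, and let $d\to\infty$. The law of $(XW,XW'')$ is within $o(1)$ in total variation of the law of recordings of the random orthogonal pair $(\Sigma\oplus0,\,0\oplus\Sigma'')$.
2. For each $\delta>0$, $\Pr\{\gamma(\Sigma)>(1+\delta)m\}\to0$ as $m,d\to\infty$, at any relative rate.

*Proof.* (1) The law of $W$ is invariant under rotations of $\mathbb R^d$. In the polar decompositions $W=ER$ and $W''=E''R''$, the frames $E$ and $E''$ are therefore uniform, and all four factors are independent.

Given the frames, the rows of $[XE,XE'']$ are independent centered Gaussians. Their covariance has identity diagonal blocks and off-diagonal block $E^\top E''$, and $\mathbb E\|E^\top E''\|^2=Q^2/d\to0$. So $[XE,XE'']$ converges in total variation to a standard Gaussian matrix.

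Multiplying by $R$ and $R''$ shows that the law of $(XW,XW'')$ is within $o(1)$ of the product of its marginals. That product is the law in the statement.

(2) Since $\Sigma_{ii}\sim1/\chi^2_{m+1}$, we have $\mathbb E|m\Sigma_{ii}-1|\to0$. Hence $m\operatorname{tr}\Sigma/d\to1$ in probability.

By (W2), each $4\times4$ principal block of $\Sigma$ is the inverse of a $\mathcal W_4(m+4)$ matrix. The central limit theorem and the delta method show that $m^{3/2}(\Sigma_{12},\Sigma_{34})$ converges in law to two independent standard Gaussians.

Fix $L>0$, and average $\min\{m^3\Sigma_{ij}^2,L\}$ over $i\ne j$. Terms with disjoint indices have covariance tending to zero. The other pairs of terms form a fraction $O(1/d)$ of the total. So the average converges in probability to $\mathbb E\min\{\xi^2,L\}$, where $\xi\sim\mathcal N(0,1)$.

Since $L$ is arbitrary, $m^3\|\Sigma\|^2/d^2\ge1-o_p(1)$. Together with the limit of the trace, this gives $\gamma(\Sigma)\le(1+o_p(1))m$. ∎

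### B.3 Proofs of Theorems 1 and 2

Fix $\delta>0$ and take $m=\lfloor\gamma/(1+\delta)\rfloor$. Put
$$p=\limsup_{d\to\infty}\Pr\{\gamma(\Sigma)>\gamma\}.$$
This number does not depend on $P$ or $Q$. By Lemma 4(2), it tends to zero as $\gamma\to\infty$. Recall that $|\kappa|\le1$.

*Proof of Theorem 1.* Calibration and Lemma 4(1) give $\mu_0\to0$ as $d\to\infty$. Both parts of Lemma 3 then give
$$\inf_{\gamma(\Sigma)\le\gamma}\mathbb E_{\Sigma,\Sigma}\,\kappa\le\frac{\lambda}{1-p}\le\frac{\gamma}{(m-1)(1-p)}\cdot\frac{Q}{Q+\gamma}.$$
The prefactor tends to $1+\delta$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 2.* Let $\kappa$ have worst-case absolute bias $\varepsilon$. We may assume $\varepsilon\le1$. By Lemmas 3 and 4(1),
$$\liminf_{d\to\infty}\mu_1\ge1-\varepsilon-p,\qquad \limsup_{d\to\infty}\mu_0\le\varepsilon+2p.$$
Substituting into the inequality of Lemma 3 gives
$$\varepsilon\ge\frac{1-\lambda}{2-\lambda}-3p=\frac{m-1}{Q+2(m-1)}-3p\ge\frac{m-1}{\gamma}\cdot\frac{\gamma}{Q+2\gamma}-3p.$$
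Let $\gamma\to\infty$ and then $\delta\to0$.

For the upper bound, put $\rho=Q/(Q+\gamma+1)$ and $\beta=(1-\rho)/(2-\rho)$. The estimator $\beta+(1-\beta)\widehat{\mathrm{CKA}}_S$ is a cosine estimator. For $r\in[\rho,1]$ and $c\in[0,1]$,
$$-\beta=-(1-\beta)(1-\rho)\le\beta+(1-\beta)rc-c\le\beta.$$
Finally, $\beta\le\gamma/(Q+2\gamma)+1/Q$. Apply Proposition 1 with $r=\sqrt{\rho_a\rho_b}$. ∎

## C. Metric estimators with many neurons

We prove Theorem 4(2). Throughout, $\gamma\to\infty$ and $Q/\gamma\to\infty$.

### C.1 Lower bound

We construct a chain of samples in which every two neighbors are distributed as samples of one population. A random walk of this kind would travel only about $\sqrt k$ step lengths in $k$ steps. Reflecting each step makes the chain nearly straight, which gives the sharp constant.

Set $d=\lfloor\gamma\rfloor$, $m=\lceil\sqrt{dQ}\rceil$ and $\tau=\sqrt{d/Q}$. Then $d\ll m\ll Q$. Draw $\Sigma$ with $m\Sigma^{-1}\sim\mathcal W_d(d+m)$. Every population in this dimension has participation ratio at most $\gamma$.

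Let $S=WW^\top/Q$ and $S'=W'W'^\top/Q$ come from two conditionally independent samples of $\Sigma$. Their joint law $\nu$ is exchangeable. For matrices, $O_p$ and $o_p$ refer to the operator norm.

**One step.** Put $M(S)=(mI+QS)/(m+Q)$. Take independent matrices $A$, $A'$ and $H$ with $QA,QA'\sim\mathcal W_d(Q)$ and $H\sim\mathcal W_d(d+m)$. Define
$$B=\frac{QA'+H}{m+Q},\qquad F=B^{-1/2}AB^{-1/2}.$$
By Wishart conjugacy, $\Sigma$ given $S$ has the law of $M^{1/2}B^{-1}M^{1/2}$. So under $\nu$,
$$S'=M(S)^{1/2}F\,M(S)^{1/2},\qquad F\text{ independent of }S.\tag{S5}$$

By (W3), $A-I$ and $A'-I$ are $O_p(\tau)$, and $H-mI=O_p(\sqrt{dm})=o_p(Q\tau)$. Thus $B=A'+o_p(\tau)$, and
$$F-I=A-A'+o_p(\tau).\tag{S6}$$
Also $S-I=O_p(\sqrt{d/m})$. It follows that $M-I=o_p(1)$ and $M-S=\frac m{m+Q}(I-S)=o_p(\tau)$. Hence
$$S'-S=F-I+o_p(\tau).\tag{S7}$$

**Length of a step.** The matrix $A-A'$ is the average of $Q$ independent copies $Y_\alpha$ of $Y=zz^\top-z'z'^\top$, where $z$ and $z'$ are independent standard Gaussian vectors. Gaussian moments give
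$$\mathbb E\|Y\|^2=2d(d+1),\qquad \mathbb E\|Y\|^4=O(d^4),\qquad \mathbb E\langle Y_1,Y_2\rangle^2=8d(d+1).$$
So $\|A-A'\|^2$ has mean $2(d+1)\tau^2$ and relative variance $O(Q^{-1}+d^{-2})$. The trace of $A-A'$ has mean zero and variance $4\tau^2$. By (S6) and (S7),
$$S'-S=O_p(\tau),\qquad \|S'-S\|=(1+o_p(1))\,\tau\sqrt{2d},\qquad \operatorname{tr}(S'-S)=o_p(d\tau).\tag{S8}$$

**Reflection.** Define $\widetilde F$ in the same way as $F$, with $A$ and $A'$ exchanged. It has the same law as $F$, and (S6) gives
$$F+\widetilde F-2I=o_p(\tau).\tag{S9}$$

Fix an integer $k$ and draw $(S_0,S_1)\sim\nu$. Suppose $(S_{j-1},S_j)\sim\nu$, and put
$$F_j=M(S_j)^{-1/2}S_{j-1}M(S_j)^{-1/2}.$$
By exchangeability and (S5), $F_j$ has the law of $F$ and is independent of $S_j$. Using fresh randomness, draw $\widetilde F_j$ from the conditional law of $\widetilde F$ given $F=F_j$. Set
$$S_{j+1}=M(S_j)^{1/2}\widetilde F_jM(S_j)^{1/2}.$$
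The pair $(F_j,\widetilde F_j)$ is independent of $S_j$, so $(S_j,S_{j+1})$ has exactly the law $\nu$.

Apply (S7) to both neighbors of $S_j$ and use (S9). This gives $S_{j+1}-S_j=S_j-S_{j-1}+o_p(\tau)$. Since $k$ is fixed,
$$\Delta:=S_k-S_0=k(S_1-S_0)+o_p(\tau).$$
By (S8), $\langle\Delta,S_0\rangle=\operatorname{tr}\Delta+\langle\Delta,S_0-I\rangle=o_p(d\tau)$. Both $\|S_0\|$ and $\|S_k\|$ equal $(1+o_p(1))\sqrt d$. The component of $\Delta$ orthogonal to $S_0$ therefore has norm $(1+o_p(1))k\tau\sqrt{2d}$. Dividing by $\|S_k\|$ gives the sine of the angle, so
$$\mathbb E\,\theta(S_0,S_k)\ge(\sqrt2\,k-o(1))\,\tau.\tag{S10}$$

**Recordings.** Given the chain, draw $W_0,\dots,W_k$ independently, with $W_j$ from the law of $W$ given $S=S_j$. This conditional law does not depend on $\Sigma$, because $S$ is sufficient.

Using fresh randomness, draw $\Sigma_-$ and $\Sigma_+$ from the laws of $\Sigma$ given $S=S_0$ and $S=S_k$. Then draw independent samples $W_{-1}$ from $\Sigma_-$ and $W_{k+1}$ from $\Sigma_+$. Put $\Phi_j=XW_j$, with one independent stimulus matrix $X$.

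Each of the $k+2$ neighboring pairs $(\Phi_j,\Phi_{j+1})$ is distributed as two recordings of one random population. Given $(\Sigma_-,\Sigma_+)$, the endpoints $(\Phi_{-1},\Phi_{k+1})$ are recordings of that pair.

For nonzero positive semidefinite matrices, $\theta(\Sigma,S)\le\frac\pi2\|S-\Sigma\|/\|\Sigma\|$. So (S1) bounds both $\mathbb E\theta(\Sigma_-,S_0)$ and $\mathbb E\theta(\Sigma_+,S_k)$ by $3\tau$.

Let $\hat\theta$ be a metric estimator with worst-case absolute bias $\varepsilon$. Its triangle inequality and (S10) give
$$(k+2)\varepsilon\ge\mathbb E\hat\theta(\Phi_{-1},\Phi_{k+1})\ge\mathbb E\theta(\Sigma_-,\Sigma_+)-\varepsilon\ge(\sqrt2\,k-6-o(1))\,\tau-\varepsilon.$$
The $o(1)$ term depends on neither $P$ nor $\hat\theta$. Hence
$$\liminf\frac{\varepsilon}{\tau}\ge\frac{\sqrt2\,k-6}{k+3}$$
for every $k$. Let $k\to\infty$. ∎

### C.2 Upper bound

Put $s=\sqrt{2\gamma/Q}$ and normalize $\|\Sigma_a\|=\|\Sigma_b\|=1$. Write $t=\theta(\Sigma_a,\Sigma_b)$ and $\hat t=\theta(S_a,S_b)$. All estimates below are uniform over $\mathcal G_\gamma$.

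By (S4) and Hölder continuity,
$$\mathbb E\left|\arccos\widehat{\mathrm{CKA}}_S-\hat t\right|\le CP^{-1/4}=o(s).$$
It remains to bound $\mathbb E|\hat t-t|$. Fix $t_0>0$, and note that $\gamma/Q+Q^{-1/2}=o(s)$.

If $t\ge t_0$, then $|\cos\hat t-\cos t|\ge\frac2\pi\sin(t_0/2)\,|\hat t-t|$. The second bound in (S4) gives $\mathbb E|\hat t-t|=o(s)$.

If $t<t_0$, compare the chords
$$\ell=\|\Sigma_a-\Sigma_b\|,\qquad \hat\ell=\left\|\frac{S_a}{\|S_a\|}-\frac{S_b}{\|S_b\|}\right\|.$$
The errors $S_a-\Sigma_a$ and $S_b-\Sigma_b$ are independent and centered. By (S1), their difference has mean squared norm at most $2(\gamma+1)/Q$. Normalizing $S_a$ moves it by $\big|\|S_a\|-1\big|\le\big|\|S_a\|^2-1\big|$, which is $o(s)$ in $L^2$ by (S1). The same holds for $S_b$. Therefore
$$\mathbb E(\hat\ell-\ell)^2\le(1+o(1))s^2.$$

A chord $x\in[0,\sqrt2]$ subtends the angle $2\arcsin(x/2)$, whose derivative is at most $1+x$. Since $\ell<t_0$,
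$$\mathbb E|\hat t-t|\le(1+t_0)\,\mathbb E|\hat\ell-\ell|+\mathbb E(\hat\ell-\ell)^2\le(1+t_0+o(1))\,s.$$
Letting $t_0\to0$ completes the proof of Theorem 4. ∎
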